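# On the control horizon, network size and early termination in distributed model predictive control

Claude

*Autonomous unpublished manuscript*

**Abstract—** Distributed model predictive control (DMPC) based on dual decomposition can be run without terminal conditions, with the optimizer stopped once a relaxed dynamic programming inequality holds. We determine how long the horizon must then be for the closed loop to remain feasible and converge. We consider constrained linear-quadratic networks of $M$ subsystems with uniform bounds on local data and stabilizability. The initial state lies in $1-\eta$ times the maximal control invariant set, with $\eta\le 1/2$, and the inequality has a relative tolerance $\sigma$ bounded away from one. Up to constant factors, the worst-case horizon is
$$\log M+(1+\sigma M)\log(1/\eta).$$
For exact optimization this replaces the linear dependence on $M$ of sublevel set arguments by a logarithm, and the logarithm is necessary even on a chain. With a fixed positive tolerance, a linear horizon is necessary. We also exhibit this for the actual iterates of the stopping algorithm of Giselsson and Rantzer, for a range of parameters that includes theirs. The plants in that example pass their controllability test, and exact optimization stabilizes them from the same initial states with a horizon independent of $M$.

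**Index Terms—** Distributed model predictive control, control horizon, recursive feasibility, early termination, lower bounds

## I. Introduction

Stability proofs in model predictive control (MPC) follow two routes. The first uses a terminal cost and a terminal set [2]. The second, which is the subject of this paper, omits them and relies on a long horizon [3]–[6]. Giselsson and Rantzer [1] took the second route for DMPC, because global terminal conditions obstruct dual decomposition. They select the horizon by means of a controllability parameter. They stop the dual iterations when a decrease of the value function has been certified.

The closed-loop guarantees in [1] hold on the recursively feasible set of the controller, whose size is not estimated there. The standard estimates use sublevel sets of the value function. This is done in [7] with a terminal cost, in [8], [9] without one, and with sharper constants in [10]. The resulting horizons grow at least linearly with the cost level to be covered. In [11], the level can instead be paid for with a large weight on the tail of the cost. If all $M$ subsystems are away from equilibrium, the cost has order $M$. For the unmodified cost, these methods therefore ask for a horizon at least proportional to $M$.

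One might expect this growth to be an artifact of the analysis. The controllability parameter of a decoupled network is that of its worst subsystem. In coupled networks, sensitivities decay with graph distance under uniform regularity conditions [12]. This suggests improving [1] to a guarantee on a fixed fraction of the maximal control invariant set, with a horizon independent of $M$.

We show that this improvement is impossible, and we determine what holds instead. For a class of uniformly regular plants, defined in Section II, the results are as follows.

- With exact optimization, a horizon of order $\log M$ is sufficient. It is also necessary, even for a chain with at most four states per subsystem.
- If any input that passes a decrease test with tolerance $\sigma$ may be applied, an additional term of order $\sigma M$ is sufficient and necessary. The dependence on the initial feasibility margin is determined as well.
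- The algorithm of [1] itself, with the tolerances of its numerical example, can require a horizon of order $M$ where exact optimization requires a constant one.

To our knowledge, neither the logarithmic upper bound nor the lower bounds in $M$ have appeared before. The lower bounds are worst-case statements about the formulation in [1]. They do not apply to schemes that modify the optimization problem to enforce recursive feasibility, such as [13], [14].

Section II contains the setup. The sufficient horizon is derived in Section III and the matching lower bounds in Section IV. Section V treats the algorithm of [1], and Section VI concludes. The longer proofs are in the Appendix.

## II. Problem setup and preliminaries

The plant is
$$x_{t+1}=Ax_t+Bu_t,\tag{1}$$
with states and inputs partitioned among $M$ subsystems. The constraint sets are $\mathcal X=\prod_i\mathcal X_i$ and $\mathcal U=\prod_i\mathcal U_i$, where each factor is a bounded polytope with the origin in its interior. We write $\mathcal Y=\mathcal X\times\mathcal U=\{y\mid Gy\le d\}$. The stage cost is
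$$\ell(x,u)=\sum_{i=1}^M\ell_i(x^i,u^i)=\tfrac12\left(x^TQx+u^TRu\right),$$
with $Q$ and $R$ block diagonal and positive definite. We put $\ell^*(x)=\ell(x,0)$.

### A. Notation

A *trajectory* is a sequence $y_t=(x_t,u_t)$ that satisfies (1). It is *admissible* if $y_t\in\mathcal Y$ throughout. The least cost of an admissible trajectory $y_0,\dots,y_{N-1}$ from $x$ is $V_N(x)$, with $V_N(x)=\infty$ if there is none. We call the minimizer the *optimal plan* and denote its stages by $(z_\tau,v_\tau)$. Its last input is zero.

The infinite horizon cost is $V_\infty$. The convex set of states that have an infinite admissible trajectory is $\mathbb X_\infty$. As in [1],
$$\mathbb X_N^0=\{x\mid V_N(x)<\infty,\ Az_{N-1}\in\operatorname{int}\mathcal X\},$$
and $\kappa$ is the least constant with $A^TQA\preceq\kappa Q$. The controllability parameter $\Phi_N$ is the least constant with $\ell^*(z_{N-1})\le\Phi_N\ell(x,v_0)$ on $\mathbb X_N^0$. Logarithms are natural unless a base is shown.

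Let $y^*$ be optimal and $y$ admissible, with the same length and initial state. The first-order optimality condition gives
$$\sum_\tau\ell(y_\tau-y^*_\tau)\le\sum_\tau\ell(y_\tau)-\sum_\tau\ell(y_\tau^*).\tag{2}$$

### B. Definitions and assumptions

To compare networks of different sizes, we collect all other plant properties in one constant.

**Definition 1.** Let $K\ge2$. The plant is *$K$-regular* if the following hold.

1. $\kappa\le K$, each $\ell_i$ is at most $K$ on $\mathcal X_i\times\mathcal U_i$, and $\ell(y)\le1/K$ implies $y\in\mathcal Y$.
2. From every $x\in\mathcal X$ there is a trajectory $\tilde y(x)$, not necessarily admissible, with
$$\tilde y_t(x)\in Ke^{-t/K}\mathcal Y\quad(t\ge0),\qquad\sum_{t\ge0}\ell(\tilde y_t(x))\le K\ell^*(x).$$

Every stabilizable plant is $K$-regular for some $K$. A decoupled network of $K$-regular subsystems is $K$-regular.

**Definition 2.** Let $N\ge2$, $\sigma\in[0,1)$ and $V_N(x)<\infty$. An input $u\in\mathcal U$ is *$\sigma$-suboptimal* at $x$ if
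$$V_N(x)\ge V_{N-1}(Ax+Bu)+(1-\sigma)\ell(x,u).\tag{3}$$
A *$\sigma$-run* is a finite or infinite state sequence generated by such inputs.

The optimal input $v_0$ always satisfies (3), and for $\sigma=0$ no other input does. Since $V_{N-1}\le V_N$, the usual relaxed dynamic programming inequality [5], which has $V_N$ on both sides, implies (3).

**Definition 3.** Let $\eta\in(0,1/2]$. The horizon $N$ is *$(\eta,\sigma)$-safe* if $V_N$ is finite at every state of every $\sigma$-run from $(1-\eta)\mathbb X_\infty$, and every infinite such run converges to the origin. We denote by $N_K^*(M,\eta,\sigma)$ the least integer $N\ge2$ such that all horizons from $N$ upward are $(\eta,\sigma)$-safe for all $K$-regular plants with $M$ subsystems.

Under a safe horizon, every such run can be continued forever. A run that leaves $\mathbb X_\infty$ therefore shows that the horizon is unsafe.

## III. A sufficient horizon

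In this section the plant is $K$-regular, and $C$ denotes positive constants that depend only on $K$.

### A. Main ideas

A sublevel set argument counts the stages that a plan spends outside a small ball. Each of them costs a fixed amount, so a plan of cost $M$ may contain order $M$ of them.

Convexity gives more. If the constraint prices $\mu_\tau^Td$ are added to the stage costs, the tail of the resulting sum contracts geometrically from the first stage on, whichever constraints are active. The feasibility margin is needed only to bound the initial value of this sum, so it enters through a logarithm.

The closed loop need not preserve the margin, so this argument cannot be repeated at later times. We instead join the closed-loop history to the current plan and use (2) to compare the result with one long optimal plan from the initial state. The accumulated optimization error, of order $\sigma V_\infty(x_0)$, is all that remains for the counting argument.

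### B. The horizon bound

We need three lemmas, proved in Appendices A–C. The first is the counting argument of [4], [7], [10]. The second is a quantitative form of a convex combination argument in [8].

**Lemma 1.** For all $x$ and $n$,
$$\min\{1/K,V_n(x)\}\le K\ell^*(x).\tag{4}$$
Suppose the optimal plan of length $n$ from $x$ satisfies $V_{n-i}(z_i)\le m/K^2$, where $i\ge0$ and $m\ge1$ are integers with $i+m\le n$. Then
$$\ell^*(z_{n-1})\le e^{-(n-i-m)/K}\min\{1/K,V_n(x)\}.$$

**Lemma 2.** If $\eta\in(0,1/2]$ and $x\in(1-\eta)\mathbb X_\infty$, then $V_\infty(x)\le CM\log(1/\eta)$.

**Lemma 3.** If $\eta\in(0,1/2]$ and $x\in(1-\eta)\mathbb X_\infty$, then the optimal plan $y$ of any length from $x$ satisfies
$$\sum_{s\ge\tau}\ell(y_s)\le CM\eta^{-2}e^{-\tau/C}\qquad(\tau\ge0).$$

The following theorem is proved in Appendix D.

**Theorem 1.** For each $K\ge2$ there is a constant $C$ with the following property. Let the plant be $K$-regular, $\eta\in(0,1/2]$, $\sigma\in[0,1-1/K]$ and
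$$N\ge C\big(\log M+(1+\sigma M)\log(1/\eta)\big).\tag{5}$$
Then $N$ is $(\eta,\sigma)$-safe. Every $\sigma$-run from $x_0\in(1-\eta)\mathbb X_\infty$ stays in $\mathbb X_N^0$ and satisfies
$$(1-\sigma-\zeta)\sum_t\ell(x_t,u_t)\le V_\infty(x_0),$$
where $\zeta=K^2e^{-\lfloor(N-1)/3\rfloor/K}\le1/(2K)$.

**Remark 1.** For $\sigma=0$, combining Lemma 2 with [10, Theorem 5] gives a horizon of order $M\log(1/\eta)$. Theorem 1 reduces this to $\log(M/\eta)$, without any assumption on the interconnection graph.

## IV. Lower bounds

We now show that each term in (5) is needed. All plants in this section are controllable, as assumed in [1]. They are $K_0$-regular for one absolute constant $K_0$.

### A. A scalar building block

For $a\in\{3,9\}$, let $S_a$ be the system
$$s^+=as+u,\qquad|s|\le2,\qquad|u|\le a-1,$$
with stage cost $\frac12(s^2+u^2)$ and value functions $W_n^a$. Every admissible step satisfies
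$$s^+-1\ge a(s-1).\tag{6}$$
Each point of $[-1,1]$ can be held fixed, so this interval is the maximal control invariant set. The least cost of a plan of length $N$ that starts at $0$ and moves first to $s$ is the even convex function
$$\psi_a(s)=\tfrac12s^2+W^a_{N-1}(s).$$

**Lemma 4.** Let $N\ge2$.

1. $W^3_{N-1}\le\psi_3\le4N$ on $[0,1+3^{2-N}]$. The right derivative of $\psi_3$ is at most $N3^N$ on $[0,1]$.
2. The left derivative of $\psi_9$ is at least $\frac12 9^{N-2}$ on $[1-\frac12 9^{2-N},1]$.

*Proof.* For $a=3$, the input $u=-2$ is admissible for $N-1$ stages from any point of $[1,1+3^{2-N}]$. Stage costs are at most $4$, which gives the first bound. By convexity, the right derivative on $[0,1]$ is at most the slope of the secant over $[1,1+3^{2-N}]$. This slope is at most $4N3^{N-2}$.

For $a=9$ and $s$ in the stated interval, (6) gives $s_\tau\ge1/2$ for $\tau\le N-2$ along the optimal plan. Lower $s$ by a small $h$ and keep the inputs. The plan remains admissible, and its cost falls by $h\sum_\tau9^\tau s_\tau+O(h^2)$. $\square$

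### B. Exact optimization on a chain

In the first example, the initial control action takes up all slack in a chain of local constraints. When the horizon moves one step, every subsystem revises its plan by an exponentially small amount. The tight constraints add up these revisions and pass them to a single copy of $S_3$.

**Proposition 1.** For each $M\ge2$ there is a plant with nearest-neighbor coupling on a chain, and at most four states per subsystem, for which no horizon with $3\le N\le\frac1{12}\log M$ is $(1/2,0)$-safe.

*Proof.* **The plant.** Take one copy of $S_3$ with state $s$ and input $u_1$. For $i=2,\dots,M$ add
$$b_i^+=b_i+u_i,\qquad c_i^+=g_i,\qquad g_i^+=e_i+u_i',\qquad e_i^+=u_i''.$$
The stage cost is half the sum of the squares of all these states and inputs. Put
$$p_1=s,\qquad p_i=b_i-c_i,\qquad r_i=b_i+c_i\qquad(i\ge2).$$
Subsystem $i$ owns the inputs with index $i$ and those of the states $p_i,g_i,e_i,r_{i+1}$ that exist. Only adjacent subsystems interact. The cost is separable because $b_i^2+c_i^2=(p_i^2+r_i^2)/2$.

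For $i\ge2$, bound $p_i,r_i,g_i,e_i,u_i,u_i',u_i''$ by $30$ in modulus. With $\omega_i=i^{-2/3}$ and $\theta_i=\omega_{i+1}/\omega_i\in(0,1)$, impose also the local constraints
$$r_{i+1}\le4+\theta_ip_i,\qquad i=1,\dots,M-1.\tag{7}$$
These hold automatically when $|s|\le2$, all $|b_i|\le2$ and all $c_i=0$.

The feedback $u_1=-3s$, $u_i=-b_i$, $u_i'=-e_i$, $u_i''=0$ reaches the origin in two steps. The set $\mathcal Y$ lies between two cubes of absolute size. Hence the plant is regular with an absolute constant.

**The unconstrained problem.** With horizon $n$, the unconstrained optimal step of $b_i$ is $b_i^+=\phi_nb_i$. The Riccati recursion gives $\phi_1=1$ and $\phi_{n+1}=1/(3-\phi_n)$. Thus $1/3<\phi_n\le1/2$ for $n\ge2$, and
$$\phi_n-\phi_{n+1}=\phi_n\phi_{n+1}(\phi_{n-1}-\phi_n)\ge(\phi_{n-1}-\phi_n)/9.$$
Put $\beta=\phi_N\phi_{N-1}\le1/4$. Then
$$f:=\beta-\phi_N^2=\phi_N(\phi_{N-1}-\phi_N)\ge9^{-N}.$$
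If the first step $b_i^+$ is prescribed, the least cost over horizon $N$ is $(b_i^+-\phi_Nb_i)^2/(2\phi_N)$ plus a term independent of $b_i^+$.

**The first step.** Define recursively
$$\bar p_1=0,\qquad\bar r_{i+1}=4+\theta_i\bar p_i,\qquad\bar p_{i+1}=-2\beta-\bar r_{i+1}.$$
By induction, $-2\beta\le\bar r_i\le4$. Hence $\gamma_i=\bar r_i+\beta$ satisfies $|\gamma_i|\le17/4$. Let $x_0$ be given by
$$s=0,\qquad b_i=-1,\qquad c_i=g_i=0,\qquad e_i=3\gamma_i.$$
The feedback above takes $2x_0$ admissibly to the origin in one step, so $x_0\in\frac12\mathbb X_\infty$.

The unconstrained optimal plan from $x_0$ keeps $s=0$ and $|b_i|\le1$. It uses $u_i'=-2\gamma_i$ at stage $0$, and all other inputs $u_i',u_i''$ are zero. Thus $c_i=0$ except at stage $2$. At that stage $c_i=\gamma_i$ and $b_i=-\beta$, so $(p_i,r_i)=(\bar p_i,\bar r_i)$ and (7) holds with equality. This plan is admissible and hence optimal. The next state $x_1$ is
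$$s=0,\qquad b_i=-\phi_N,\qquad c_i=e_i=0,\qquad g_i=\gamma_i.$$

**The second step.** Relax the problem at $x_1$ by keeping only the constraints of $S_3$ and the constraints (7) at stage $1$. The relaxed optimum has $u_i'=u_i''=0$, so $c_i=\gamma_i$ at stage $1$ and $c_i=0$ at all other stages. In the variables $\Delta_1=s^+$ and $\Delta_i=b_i^++\beta$, the relaxed problem is
$$\min\ \psi_3(\Delta_1)+\frac1{2\phi_N}\sum_{i=2}^M(\Delta_i-f)^2\quad\text{subject to}\quad\Delta_{i+1}\le\theta_i\Delta_i.\tag{8}$$
Taking positive parts preserves feasibility and does not increase the objective. The unique minimizer therefore satisfies
$$0\le\Delta_i\le\omega_i\Delta_1\le2.$$
Consequently $|b_i|\le2$ throughout the relaxed plan, and all omitted constraints hold. So (8) determines the true next state $x_2$.

Suppose that $\Delta_1\le1$. Then $\omega$ is a feasible direction in (8). We have $\sum_{i\ge2}\omega_i^2\le3$, $\sum_{i=2}^M\omega_i\ge M^{1/3}/2$ and $2\le1/\phi_N\le3$. By Lemma 4, the derivative in this direction is at most
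$$N3^N+\frac1{\phi_N}\sum_{i=2}^M\omega_i(\omega_i-f)\le N3^N+9-9^{-N}M^{1/3}.$$
This is negative, because $N3^N+9<5^N$ for $N\ge3$ and $M^{1/3}\ge e^{4N}>45^N$. This contradicts optimality. Hence $\Delta_1>1$, and $x_2\notin\mathbb X_\infty$. $\square$

### C. Margin and tolerance

**Proposition 2.** For each $M\ge1$ there is a plant for which no horizon with $7\le N\le\log_9(1/\eta)$ is $(\eta,0)$-safe.

*Proof.* It suffices to treat $M=1$, since decoupled copies of $S_3$ at rest can be added. Combine $S_3$ with state $s$, $S_9$ with state $s'$, and the system $c^+=g$, $g^+=u''$, with unit weights. Impose $|c|,|g|\le6$, $|u''|\le1$ and $c-s-s'\le4$.

The state with $g=6$ and all other entries zero belongs to $\mathbb X_\infty$, since one can move to $s=s'=1$ and stay there. Start from $1-\eta$ times this state. The joint constraint is redundant when $c=0$, so the optimal plan has $u''=0$. Its first step minimizes $\psi_3(s)+\psi_9(s')$ subject to $s+s'\ge2-6\eta$.

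Suppose that the minimizer has $s,s'\le1$. Then both are at least $1-6\eta\ge1-\frac12 9^{2-N}$. By Lemma 4, the derivative in the feasible direction $(1,-1)$ is at most $N3^N-\frac12 9^{N-2}$, which is negative for $N\ge7$. Hence the next state lies outside $\mathbb X_\infty$. $\square$

**Proposition 3.** Let $\sigma M\ge128$ and $\eta\in(0,1/2]$. For $M$ decoupled copies of $S_3$, no horizon with $2\le N\le\frac1{256}\sigma M\log(1/\eta)$ is $(\eta,\sigma)$-safe.

*Proof.* Start subsystem 1 at $0$ and the others at $1-\eta$. Let the others apply their optimal inputs, and put
$$n=1+\lfloor\log_3(1/(2\eta))\rfloor\ge\tfrac12\log(1/\eta).$$
By (6), their states are at least $1/2$ for $t<n$. At these times $\ell(x_t,u_t)\ge(M-1)/8\ge M/16$.

The function $W^3_{N-1}$ is continuous and nondecreasing on $[0,1+3^{2-N}]$. By Lemma 4 there are points $0=s_0\le\dots\le s_n=1+3^{2-N}$ between which it increases by at most $4N/n$. Subsystem 1 can move admissibly from $s_t$ to $s_{t+1}$ as long as $s_t\le1$. For such a step,
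$$\ell(x_t,u_t)+V_{N-1}(x_{t+1})-V_N(x_t)\le4+\frac{4N}{n}\le\frac{\sigma M}{16}\le\sigma\ell(x_t,u_t),$$
because the other subsystems contribute zero on the left. This is (3). The run can thus be continued until it leaves $\mathbb X_\infty$, which happens by time $n$. $\square$

### D. The worst-case horizon

**Theorem 2.** There are absolute constants $K_0$ and $c>0$ such that, for all $K\ge K_0$, $M\ge1$, $\eta\in(0,1/2]$ and $\sigma\in[0,1-1/K]$,
$$c\le\frac{N_K^*(M,\eta,\sigma)}{\log M+(1+\sigma M)\log(1/\eta)}\le C(K).$$

*Proof.* The upper bound is Theorem 1. An unsafe horizon remains unsafe when $\eta$ decreases or $\sigma$ increases. Since $N_K^*\ge2$, Propositions 1 and 2 bound $N_K^*$ below by absolute multiples of $\log M$ and of $\log(1/\eta)$. The term $\sigma M\log(1/\eta)$ is covered by Proposition 3 if $\sigma M\ge128$, and by the $\log(1/\eta)$ bound otherwise. $\square$

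**Remark 2.** In these examples, the trajectories $\tilde y$ can be chosen to vanish after a bounded number of steps. The proof of Lemma 2 then reaches the origin in $O(\log(1/\eta))$ steps. Exact MPC with a terminal point constraint therefore stabilizes the same initial states with a horizon independent of $M$.

## V. An example for the stopping condition

Proposition 3 selects unfavorable inputs among those that pass the test. We now show that the algorithm of [1] can produce such an input by itself.

### A. The algorithm

For a tightening $\delta\in(0,1)$, write the problem at $\bar x$ as
$$\min\ \tfrac12\mathbf y^T\mathbf H\mathbf y\quad\text{subject to}\quad\mathbf A\mathbf y=\mathbf b\bar x,\quad\mathbf C\mathbf y\le(1-\delta)\mathbf d.$$
The matrices are not written out in [1]. We take the equalities to be $z_0=\bar x$ and $z_{\tau+1}-Az_\tau-Bv_\tau=0$, and we represent coordinate bounds by signed unit rows.

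Put $L=\|[\mathbf A^T,\mathbf C^T]^T\mathbf H^{-1}[\mathbf A^T,\mathbf C^T]\|$, and write $\hat a^k=a^k+\frac{k-1}{k+2}(a^k-a^{k-1})$ for any sequence $a^k$. The iteration starts from zero with $\delta=\delta_{\rm init}$ and reads
$$\begin{aligned}
\mathbf y^k&=-\mathbf H^{-1}(\mathbf A^T\lambda^k+\mathbf C^T\mu^k),\\
\lambda^{k+1}&=\hat\lambda^k+(\mathbf A\hat{\mathbf y}^k-\mathbf b\bar x)/L,\\
\mu^{k+1}&=\max\{0,\ \hat\mu^k+(\mathbf C\hat{\mathbf y}^k-(1-\delta)\mathbf d)/L\}.
\end{aligned}$$
Let $D^k$ be the dual function value and $\mathbf v^k$ the input part of $\mathbf y^k$. Let $\mathbf v_s^k$ be $\mathbf v^k$ shifted one step, with a zero appended. The cost of applying $\mathbf v$ from $x$ is $P_N(x,\mathbf v)$, which is infinite if an original constraint is violated.

After each block of $\Delta k$ iterations, [1, Algorithm 1] returns $\nu_N(\bar x)=v_0^k$ if both
$$D^k\ge P_N(A\bar x+Bv_0^k,\mathbf v_s^k)+\alpha\ell(\bar x,v_0^k),\tag{9}$$
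$$\delta\,\mathbf d^T\mu^k\le\epsilon\ell^*(\bar x).\tag{10}$$
Before each block, it halves $\delta$ and resets $k$ if (10) fails or if
$$D^k\ge P_N(\bar x,\mathbf v^k)-\tfrac{\epsilon}{l+1}\ell^*(\bar x),\tag{11}$$
where $l$ counts the earlier halvings.

By [1, Theorem 1], the algorithm terminates on $\operatorname{int}\mathbb X_N^0$ provided that
$$\alpha\le1-\epsilon-\kappa\big(\sqrt{2\epsilon}+\sqrt{\Phi_N}\big)^2\big(1+\sqrt{2\epsilon}\big)^2.\tag{12}$$
By the same theorem, its output satisfies (3) with $\sigma=1-\alpha+\epsilon$.

### B. The plant and the result

The example uses two kinds of subsystem, both with $Q_i=I$ and $R_i=I$. Subsystem $\Sigma_1$ has an integer delay $J\ge1$ and a scale $q\in(0,1]$. Its dynamics and constraints are
$$s_{t+1}=3s_t-2w_t,\qquad w_{t+1}=w_t+u_{t-J}+u'_{t-J-2},$$
$$|s|\le2,\qquad|w|\le1,\qquad|u|\le3,\qquad|u'|\le2.$$
Its state is $(qs,\xi)$, where $\xi$ consists of $w$, the last $J$ values of $u$ and the last $J+2$ values of $u'$. Stored inputs obey the same bounds as current ones.

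Subsystem $\Sigma_2$ is the scalar system $x^+=u$ with $|x|,|u|\le20/(1-\delta_{\rm init})$. Both subsystems are controllable. The next lemma is proved in Appendix E.

**Lemma 5.** For every $J$ and $\varphi>0$ there are $q\in(0,1]$ and $N_0$ such that $\Sigma_1$ has $\Phi_N\le\varphi$ for all $N\ge N_0$.

**Theorem 3.** Fix $\delta_{\rm init}\in(0,1)$, $\Delta k\ge1$ and
$$0<\epsilon<\alpha<1-\epsilon-30\epsilon(1+\sqrt{2\epsilon})^2.$$
There are $J$, $q$, $N_0$ and $c>0$ such that the following holds for all $M\ge2$ and $N\ge N_0$, for the decoupled network of one $\Sigma_1$ and $M-1$ copies of $\Sigma_2$.

1. Condition (12) holds, and $\frac12\mathbb X_\infty\subseteq\operatorname{int}\mathbb X_N^0$.
2. Exact MPC is recursively feasible and converges from every state in $\frac12\mathbb X_\infty$.
3. If $N\le cM$, there is an $\bar x\in\frac12\mathbb X_\infty$ with $A\bar x+B\nu_N(\bar x)\notin\mathbb X_\infty$.

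The values $\alpha=0.01$ and $\epsilon=0.005$ used in [1] satisfy the hypothesis.

*Proof.* The absolute row and column sums of $[A,B]$ are at most $5$ and $3$. Hence $\kappa\le15$ and $2\le L\le(1+\sqrt{15})^2+2\le26$. Let $J$ be a multiple of $\Delta k$ with $104/(J+1)^2\le\epsilon/2$.

**Claims 1 and 2.** Optimal plans of $\Sigma_2$ end at zero, so the $\Phi_N$ of the network is at most that of $\Sigma_1$. Lemma 5 thus provides $q$ and $N_0$ for which (12) holds.

The sets $\mathbb X_\infty$ and $\mathbb X_N^0$ are products, and exact MPC acts on each subsystem separately. Apply Theorem 1 to each of the two subsystems, with $\eta=1/4$ and $\sigma=0$. After enlarging $N_0$, we obtain claim 2 and $\frac34\mathbb X_\infty\subseteq\mathbb X_N^0$. Since $0\in\operatorname{int}\mathbb X_\infty$, claim 1 follows. We also take $N_0\ge J+3$.

**The initial state.** From now on, $C$ denotes constants independent of $M$ and $N$. Start each $\Sigma_2$ at $1$. Start $\Sigma_1$ with
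$$s_0=3^{-J-2}(1+3^{-N}),\qquad u'_{-1}=1,$$
and all other entries zero. Then $M/2\le\ell^*(\bar x)\le(M+1)/2$.

From $2\bar x$ we have $s_{J+1}=\frac23(1+3^{-N})\le1$. The inputs $u_0=s_{J+1}$ and $u_1=-2$, with all others zero, keep $s=w$ constant from time $J+1$ on. Hence $\bar x\in\frac12\mathbb X_\infty$.

From $\bar x$ with zero inputs, $w_t=0$ for $t\le J+1$ and $w_t=1$ afterwards. Thus $s_t=1+3^{t-J-2-N}$ for $t\ge J+2$. This trajectory is admissible through time $N$. Only $\Sigma_1$ contributes to its cost after time $0$, so
$$P_N(A\bar x,0)\le CN.\tag{13}$$
Inputs applied after time $0$ cannot alter $s_{J+2}>1$, and $s^+-1\ge3(s-1)$ in every admissible step. Hence $A\bar x\notin\mathbb X_\infty$. It remains to prove that $\nu_N(\bar x)=0$.

**The iterates.** Consider $k\le J$, before any halving. The iteration separates over the subsystems.

For $\Sigma_2$, first omit the inequalities. Only the multiplier of $z_0=1$ then moves, and it performs accelerated ascent on $\frac12-\frac12(1+\lambda)^2$. For this method, the error in the objective after $k\ge1$ steps is at most $2L\|\lambda^*-\lambda^0\|^2/(k+1)^2$; see [15] and [1, Appendix C]. This gives
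$$(1-z_0^k)^2\le104/(k+1)^2.$$
Therefore $|1-z_0^k|\le6$ and $|\hat z_0^k|\le19$ for all $k$. The tightened bounds are never violated, so $\mu$ stays zero when the inequalities are restored. Each $\Sigma_2$ thus has zero input iterates and contributes at least $\frac12(1-\epsilon/2)$ to $D^J$.

For $\Sigma_1$, assign to stage $\tau$ the equation that defines $z_\tau$. It involves only stages $\tau-1$ and $\tau$. By induction, $\lambda^k$, $\mu^k$ and $\mathbf y^k$ vanish at all stages $\tau\ge k$.

The first equation that links a predicted input, or a stored copy of one, to a variable of any other kind is the equation for $w_{J+1}$. The earlier equations for these variables are homogeneous. They therefore remain zero for $k\le J$, so $\mathbf v^k=0$ in the whole network.

Finally, at most $J$ iterations with bounded coefficients have been performed, on at most $J$ stages. The contributions of $\Sigma_1$ to $D^k$ and to $\mathbf d^T\mu^k$ are thus at most $C$ in modulus.

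**The tests.** Take $c$ small, so that $N_0\le N\le cM$ also forces $M$ to be large. Then (10) holds for all $k\le J$. By (13) and $\alpha<1-\epsilon$, the inequality
$$D^k\ge(1-\epsilon)\ell^*(\bar x)\tag{14}$$
implies (9).

Since $P_N(\bar x,0)\ge\ell^*(\bar x)$, the halving condition (11) implies (14). It is therefore false at $k=0$, where $D^0=0$. If it held at a later check, the algorithm would already have stopped. So no halving occurs. For large $M$,
$$D^J\ge\tfrac12(M-1)(1-\epsilon/2)-C\ge(1-\epsilon)\ell^*(\bar x).$$
The algorithm therefore stops by iteration $J$ and returns zero. $\square$

**Remark 3.** The order in claim 3 is exact. These networks are regular uniformly in $M$. By Theorem 1, for $N\ge CM$ no sequence of inputs returned by the algorithm leads from $\frac12\mathbb X_\infty$ out of $\mathbb X_\infty$. We make no claim about termination on the boundary of $\mathbb X_N^0$, which [1] does not cover either.

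**Remark 4.** Theorem 3 is consistent with [1, Theorem 2], which concerns initial states in the recursively feasible set. It shows that (12) does not force this set to contain $\frac12\mathbb X_\infty$. The initial states in Proposition 1 and Theorem 3 are tuned to $N$, and we do not claim that randomly drawn states fail.

## VI. Conclusions

For uniformly regular linear networks without terminal conditions, we have determined the worst-case safe horizon up to constant factors in the network size, the feasibility margin and the tolerance. At a fixed margin, it is logarithmic in the number of subsystems under exact optimization and linear under a fixed positive tolerance. The stopping algorithm of [1] attains the linear order. A global decrease test preserves the logarithmic horizon precisely when its tolerance is $O((\log M)/M)$.

## Appendix

Throughout, $T=\lceil K\log(2K^2)\rceil$, so that $K^2e^{-T/K}\le1/2$.

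### A. Proof of Lemma 1

Suppose that $\ell^*(x)\le K^{-2}$. Then $x\in\mathcal X$, and $\tilde y(x)$ has total cost at most $1/K$, so it is admissible. Hence $V_n(x)\le K\ell^*(x)\le1/K$. If instead $\ell^*(x)>K^{-2}$, then $1/K<K\ell^*(x)$. This proves (4).

Put $F_\tau=V_{n-\tau}(z_\tau)$, which is the cost of the plan from stage $\tau$ on. By hypothesis, some $j$ with $i\le j<i+m$ has $\ell^*(z_j)\le K^{-2}$. Then $F_j\le\min\{1/K,V_n(x)\}$. For $\tau\ge j$ we have $F_\tau\le1/K$, so (4) gives
$$F_\tau\le K\ell^*(z_\tau)\le K(F_\tau-F_{\tau+1}).$$
Thus $F_{\tau+1}\le e^{-1/K}F_\tau$. The claim follows from $\ell^*(z_{n-1})=F_{n-1}$. $\square$

### B. Proof of Lemma 2

Scaling $\tilde y$ by $1/K$ shows that $\frac1K\mathcal X\subseteq\mathbb X_\infty$. Consider any margin $\eta\in(0,1)$. Write $x=(1-\eta)x'$, and let $y'$ be an infinite admissible trajectory from $x'$.

If $1-\eta\le1/K$, then $(1-\eta)\tilde y(x')$ is admissible from $x$ and costs at most $K^2M$.

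Otherwise put $\theta=\eta/K<1-\eta$, and follow
$$y=(1-\eta-\theta)y'+\theta\tilde y(x')$$
for $T$ steps. This trajectory starts at $x$. It is admissible because $1-\eta-\theta+\theta K\le1$. The state of $\tilde y(x')$ at time $T$ lies in $Ke^{-T/K}\mathcal X\subseteq\frac12\mathbb X_\infty$. The state reached therefore lies in $(1-\eta-\theta/2)\mathbb X_\infty$.

The margin has been multiplied by $1+1/(2K)$, at a cost of at most $TKM$. For an initial margin $\eta\le1/2$, the first case is reached after at most $C\log(1/\eta)$ repetitions. $\square$

### C. Proof of Lemma 3

Let the plan $y$ have length $n$. Since the constraints are polyhedral, there are multipliers $\mu_s\ge0$ such that $y$ minimizes
$$\sum_s\big(\ell(y'_s)+\mu_s^TGy'_s\big)$$
over all trajectories $y'$ of length $n$ from $x$, admissible or not. They satisfy $\mu_s^TGy_s=\mu_s^Td=:\pi_s\ge0$. Put
$$E_\tau=\sum_{s=\tau}^{n-1}\big(\ell(y_s)+\pi_s\big),$$
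with $E_\tau=0$ for $\tau\ge n$.

Replace the plan from stage $\tau$ on by a trajectory $y'$ that starts at $z_\tau$ and has $y'_s\in c_s\mathcal Y$. Minimality gives
$$E_\tau\le\sum_{s=\tau}^{n-1}\big(\ell(y'_s)+c_s\pi_s\big).\tag{15}$$

First use $\tilde y(z_\tau)$. Its cost is at most $K\ell(y_\tau)$. We have $c_s\le K$ for all $s$, and $c_s\le1/2$ for $s\ge\tau+T$. Thus (15) gives $E_\tau\le K(E_\tau-E_{\tau+T})+\frac12E_\tau$, that is,
$$E_{\tau+T}\le\Big(1-\frac1{2K}\Big)E_\tau.\tag{16}$$

We bound $E_0$ by a Slater argument, as in [16] and [1]. Since $1-\eta\le(1-\eta/2)^2$, Lemma 2 applies to $x/(1-\eta/2)$ with margin $\eta/2$. Scaling back gives a trajectory from $x$ with $c_s=1-\eta/2$ and cost at most $CM\log(2/\eta)$. By (15),
$$E_0\le CM\log(2/\eta)+(1-\eta/2)E_0.$$
Hence $E_0\le CM\eta^{-2}$. Since $E_\tau$ is nonincreasing, (16) completes the proof. $\square$

### D. Proof of Theorem 1

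Put $m=\lfloor(N-1)/3\rfloor$ and $\rho=\sigma+\zeta$. Let $\bar V$ be the bound in Lemma 2, and let $\Gamma$ be the bound in Lemma 3 for $\tau=m$. If the constant in (5) is large enough, then
$$\zeta\le\frac1{2K},\qquad\zeta\bar V\le1,\qquad\Gamma\le1,\qquad4\sigma\bar V+6\le\frac m{K^2}.\tag{17}$$
In particular $\rho<1$. Consider a $\sigma$-run from $x_0\in(1-\eta)\mathbb X_\infty$, and put $S_t=\sum_{s<t}\ell(x_s,u_s)$.

**Step 1: the end of the current plan.** Suppose that $n\in\{N-1,N\}$, $t+n\ge N$ and
$$V_n(x_t)+(1-\rho)S_t\le V_N(x_0).\tag{18}$$
We show that the optimal plan of length $n$ from $x_t$ satisfies
$$\ell^*(Az_{n-1})\le Ke^{-m/K}\min\{1/K,V_n(x_t)\}.\tag{19}$$
The right side is less than $1/K$, so (19) implies $Az_{n-1}\in\operatorname{int}\mathcal X$.

Join the first $t$ stages of the run to this plan. The result is an admissible trajectory $y$ of length $t+n$ from $x_0$. By (18), its cost is at most $V_N(x_0)+\rho S_t$. The optimal plan $y^*$ of the same length costs at least $V_N(x_0)$. Hence (2) gives
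$$\sum_s\ell(y_s-y_s^*)\le\rho S_t.$$

If $\rho\le1/2$, then $S_t\le2\bar V$ by (18). Sum the inequality $\ell(y_s)\le2\ell(y_s-y_s^*)+2\ell(y_s^*)$ over $s\ge t+m$ and apply Lemma 3 to $y^*$. This yields
$$V_{n-m}(z_m)\le4\rho\bar V+2\Gamma.$$
If $\rho>1/2$, the same bound follows from $V_{n-m}(z_m)\le V_n(x_t)\le\bar V$.

By (17), $V_{n-m}(z_m)\le m/K^2$ in both cases. Lemma 1 with $i=m$, together with $n\ge3m$ and $\kappa\le K$, proves (19).

**Step 2: induction.** We prove (18) with $n=N$ for every $t$. It is trivial for $t=0$. Suppose that it holds at time $t$. By (3), it then holds at time $t+1$ with $n=N-1$. By Step 1, the optimal plan of length $N-1$ from $x_{t+1}$ can be extended admissibly by the stage $(Az_{N-2},0)$.

By (3), $V_{N-1}(x_{t+1})\le V_N(x_t)$. So (19) and (4) bound the cost of the added stage by $\zeta\ell^*(x_t)$. Therefore
$$V_N(x_{t+1})\le V_{N-1}(x_{t+1})+\zeta\ell^*(x_t)\le V_N(x_t)-(1-\rho)\ell(x_t,u_t),$$
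which completes the induction.

Thus $V_N(x_t)<\infty$ along the run, and Step 1 with $n=N$ gives $x_t\in\mathbb X_N^0$. The performance bound follows from (18) and $V_N\le V_\infty$. It implies $x_t\to0$ on every infinite run. $\square$

### E. Proof of Lemma 5

**Step 1: the system without $s$.** Consider the $\xi$-system alone, with its own constraints and cost. Suppose that its problem of length $n$ is feasible from $\xi$. The values $w_0,\dots,w_J$ do not depend on the inputs.

If $n\le J+1$, zero inputs are therefore admissible. Otherwise take
$$u_0=-w_J-u'_{-2},\qquad u_1=-u'_{-1},$$
and all other inputs zero. This trajectory is admissible, is linear in $\xi$, and vanishes after at most $J+3$ steps.

Hence the value function is at most $\gamma\ell^*(\xi)$ wherever it is finite, with $\gamma$ depending only on $J$. As in Appendix A, the tail costs of an optimal plan contract by the factor $1-1/\gamma$ per stage. The last state of an optimal plan of length $n$ thus has cost at most $C_Je^{-n/\gamma}$, where $C_J$ depends only on $J$.

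**Step 2: an absolute bound.** Let $x\in\mathbb X_N^0$ and $N\ge n$. No bound on $s$ is active in the optimal plan. Indeed, $|s_\tau|=2$ gives $|s_{\tau+1}|\ge4$, which contradicts either admissibility or $Az_{N-1}\in\mathcal X$. By convexity, the last $n$ stages remain optimal when the bounds on $s$ are removed.

Compare these stages with the optimal plan of the $\xi$-system from $\xi_{N-n}$. Along the latter, $|s|\le3^{j+1}$ after $j$ steps, so the state $qs$ adds at most $q^29^n$ to the cost. The $\xi$-part of the true plan, with its inputs, is therefore within $q^29^n$ of optimal for the $\xi$-system. By (2) and Step 1,
$$\ell^*(z_{N-1})\le2q^2+2q^29^n+2C_Je^{-n/\gamma}.$$
Put $c_0=1/(256(J+2))$. Choose first $n$ and then $q$ so that the right side is at most $\varphi c_0$. This proves the required inequality whenever $\ell(x,v_0)\ge c_0$.

**Step 3: small first stage cost.** Suppose that $\ell(x,v_0)<c_0$ and $N\ge J+3$. By the Cauchy–Schwarz inequality, the moduli of $w_0$, $u_0$ and all stored inputs sum to at most $1/8$. Along the optimal plan, for $\tau\le J+1$, we therefore have
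$$|w_\tau|\le\tfrac18,\qquad|s_\tau|\le\tfrac13\big(|s_{\tau+1}|+2|w_\tau|\big)\le\tfrac34.$$

The values $s_0,\dots,s_{J+1}$ and $w_0,\dots,w_J$ do not depend on the inputs. From $\frac43x$ they are bounded by $1$ and $1/6$, respectively. From that state, choose $u_0$ so that $w_{J+1}=s_{J+1}$, let $u_1$ cancel the last stored value of $u'$, and set all other inputs to zero. This is admissible and keeps $s=w$ constant from time $J+1$ on. Hence $x\in\frac34\mathbb X_\infty$.

With $J$ and $q$ now fixed, $\Sigma_1$ is $K$-regular for some $K$. Lemma 2 bounds $V_N(x)$ by a constant. Lemma 1 with $i=0$ then gives
$$\ell^*(z_{N-1})\le Ce^{-N/K}\ell^*(x)$$
for all large $N$, with $C$ independent of $x$ and $N$. For $N_0$ large enough and $N\ge N_0$, this is at most $\varphi\,\ell(x,v_0)$. $\square$
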